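# A Sharp Logarithmic Qualification Condition for Constrained Control of the Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergounioux and Tiba replaced the Slater condition by a qualification involving an arbitrary dense Banach space $W$. With $W=L^\infty$ they deduced a generalized bang-bang principle for distributed control of the heat equation under pointwise state and control bounds. We ask how small $W$ may be. For $W=wL^\infty$, in space dimension $n$, the principle holds if $\log w$ belongs to the Lorentz space $L^{1,1/(n+2)}$. This is sharp among regular majorants for the distribution function of $\log w$. In particular, a feasible control at distance $w$ from the control bounds, with $|\log w|\log^\beta(2+|\log w|)$ integrable, guarantees the principle for all data if and only if $\beta>n+1$. The counterexamples have a bounded measurable source term and a single feasible pair, at which all constraints are strict almost everywhere.

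**Keywords:** State Constraints, Qualification Condition, Generalized Bang-Bang Principle, Propagation of Smallness

**AMS subject classification.** 49K20, 49K30, 35K05

## 1 Formulation of the Problem

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a smooth bounded domain, $Q=\Omega\times]0,T[$, $\Sigma=\partial\Omega\times]0,T[$ and $\mathcal L=\partial_t-\Delta$. We study the problem of Bergounioux and Tiba [1, Section 3.1]:

$$(PP)\qquad \text{Min}\ \Big\{J(y,u)=\frac12\int_Q(y-z_d)^2+\frac N2\int_Qu^2\Big\}$$

subject to

$$\mathcal Ly=f+u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0, \tag{1.1}$$

$$g_1\le y\le g_2,\qquad a\le u\le b\qquad\text{a.e. in }Q. \tag{1.2}$$

The data are $N\ge0$, $z_d\in L^2(Q)$, $y_0\in L^2(\Omega)$, $f,a,b\in L^\infty(Q)$ and $g_1,g_2\in\mathcal C(\bar Q)$. We write $Y(u)$ for the solution of (1.1) and $U_{ad}=\{u\mid a\le u\le b\}$.

If a feasible pair exists, there is a unique optimal pair $[y^*,u^*]$. The state is continuous in $Q$, so $Q^\circ=\{g_1<y^*<g_2\}\subset Q$ is open. For $N=0$, the *generalized bang-bang principle* is the assertion

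$$(\mathcal B)\qquad y^*\in\{g_1,g_2,z_d\}\ \text{ or }\ u^*\in\{a,b\}\qquad\text{at almost every point of }Q.$$

Condition $(\mathcal H')$ of [1] asks that the residuals $\mathcal Ly-u-f$ cover a ball around $0$ in some Banach space $W$, continuously and densely embedded in $L^2(0,T;H^{-1}(\Omega))$. Here $[y,u]$ runs over a bounded set of pairs satisfying (1.2) and the initial and boundary conditions. Any such $W$ gives a multiplier in $W'$ [1, Theorem 3.1], but $(\mathcal B)$ is derived only for $W=L^\infty(Q)$ [1, Corollary 3.1]. *How small may $W$ be if $(\mathcal B)$ is to remain true?*

A *weight* is a measurable function $w$ on $Q$ with $0<w\le1$ a.e. The space $W=wL^\infty(Q)$ is admissible for every weight. Up to a constant factor in $w$, $(\mathcal H')$ then reads

$$(\mathcal H_w)\qquad\text{for every measurable }\xi\text{ with }|\xi|\le w,\text{ there is }u\in U_{ad}\text{ with }g_1\le Y(u+\xi)\le g_2 .$$

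**Proposition 1.1** *Each of the following assumptions implies $(\mathcal H_w)$:*

*(i) some $\tilde u\in U_{ad}$ satisfies $g_1\le Y(\tilde u-w)\le Y(\tilde u+w)\le g_2$;*

*(ii) some feasible control $\tilde u$ satisfies $a+w\le\tilde u\le b-w$;*

*(iii) two feasible controls satisfy $|u_1-u_2|\ge2w$.*

*Proof.-* In case (i), take $u=\tilde u$ and use the comparison principle. In case (ii), take $u=\tilde u-\xi$. In case (iii), $(u_1+u_2)/2$ satisfies (ii). $\square$

For constant $w$, (i) is hypothesis $(\mathcal E)$ of [1], and (iii) corresponds to the separated controls of [1, Remark 3.2].

Set $m_w(\lambda)=|\{w<e^{-\lambda}\}|$. The answer to our question is the condition

$$(\mathcal D)\qquad\int_1^\infty\big(\lambda\,m_w(\lambda)\big)^{\frac1{n+2}}\,\frac{d\lambda}\lambda<\infty ,$$

that is, $\log w\in L^{1,1/(n+2)}(Q)$. It holds if $\log w\in L^s(Q)$ for some $s>1$, so it allows $w$ to have essential infimum zero on every open set.

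Under $(\mathcal H_w)$ and $(\mathcal D)$ we obtain a multiplier which is a strong solution of the adjoint equation in $Q^\circ$, and $(\mathcal B)$ follows when $N=0$ (Theorem 3.1). Conversely, every nonincreasing doubling majorant of $\lambda m_w(\lambda)$ for which the integral diverges admits a counterexample, even under (ii) (Theorem 4.1). In particular, a feasible control with finite logarithmic barrier does not suffice (Corollary 4.1).

Generalized bang-bang principles under interiority assumptions are found in Tröltzsch [13], and $(\mathcal H')$ is related to the condition of Zowe and Kurcyusz [15]. The results of [1] were carried over to semilinear equations by Bergounioux and Tröltzsch [2], and to other mixed constraints by Bonnans and Tiba [3]. When pointwise bounds are combined with finitely many linear constraints, a feasible point lying strictly between the bounds a.e. already yields multipliers, whatever its distance to them (Borwein and Lewis [4], Wachsmuth [14]). We know of no earlier quantitative substitute for this fact under pointwise state constraints.

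The penalization of the state equation alone is taken from [1]. To pass to the limit we need a parabolic relative of Levinson's log log theorem. Its proof follows the iteration of Domar [8], which Logunov and Papazov [12] combined with propagation of smallness for elliptic equations. For the heat equation, a lower bound $e^{-\lambda}$ persists only during a time of order $1/\lambda$; this scale also appears in Escauriaza, Fernández and Vessella [9]. It accounts for the factor $\lambda$ in $(\mathcal D)$, and so for a threshold near a single logarithm. The geometry of the counterexample was suggested by the nonuniqueness example of Chung and Kim [7], and its chain argument is in the spirit of Bernstein–Beurling quasianalyticity [10].

## 2 A Weighted Estimate for the Heat Equation

Let $E$ be the heat kernel, extended by zero for $t\le0$, and let $\omega_n$ be the volume of the unit ball. For $0<R\le1$ and $\lambda\ge1$ we consider the box

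$$Z=Z(x_0,t_0;R,\lambda)=B(x_0,R)\times\,]t_0-R^2/\lambda,\,t_0[,\qquad|Z|=\omega_nR^{n+2}/\lambda,$$

and functions such that

$$y\in W^{2,1}_2(Z)\cap\mathcal C(\bar Z),\qquad|y|\le1,\qquad|\mathcal Ly|\le e^{-\lambda}\quad\text{a.e. in }Z. \tag{2.1}$$

Since $R\le1$, parabolic rescaling to $R=1$ preserves (2.1). Fix $\chi\in\mathcal C_c^\infty(B(0,1))$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,3/4)$.

**Lemma 2.1** *Assume (2.1). Put $\tau=R^2/\lambda$ and*

$$F=E(\cdot,\tau)*\big[\chi\big((\cdot-x_0)/R\big)\,y(\cdot,t_0-\tau)\big].$$

*Then $|y(\cdot,t_0)-F|\le C_0e^{-\lambda/20}$ on $B(x_0,R/4)$, where $C_0$ depends only on $n$.*

*Proof.-* We may take $R=1$ and $x_0=0$. Apply the Duhamel formula on $[t_0-1/\lambda,t_0]$ to

$$\mathcal L(\chi y)=\chi\mathcal Ly-2\,\mathrm{div}(y\nabla\chi)+y\Delta\chi .$$

The first term contributes at most $e^{-\lambda}$. In the second we move the derivative onto the kernel. If $|x|\le1/4$ and $x'\in\operatorname{supp}\nabla\chi$, then $1/2\le|x-x'|\le2$. Hence, for $0<s\le1/\lambda$,

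$$(E+|\nabla E|)(x-x',s)\le Cs^{-\frac n2-1}e^{-\frac1{16s}}\le C'e^{-\frac1{20s}}\le C'e^{-\lambda/20}.$$

As $|y|\le1$, this bounds the last two contributions. $\square$

We shall use the Remez inequality of Brudnyi and Ganzburg [6]. If $B\subset\mathbb R^n$ is a ball, $A\subset B$ has positive measure and $\pi$ is a real polynomial of degree at most $k$, then

$$\sup_B|\pi|\le\big(4n|B|/|A|\big)^k\sup_A|\pi|. \tag{2.2}$$

**Proposition 2.1** *Let $0<\delta<1$ and $\theta=(\delta/4n)^{40}$. There is $\lambda_*\ge1$ with the following property. Assume (2.1) with $\lambda\ge\lambda_*$, and let $B=B(x_0,\theta R)$. If $|y(\cdot,t_0)|\le e^{-\lambda}$ on a set $A\subset B$ with $|A|\ge\delta|B|$, then*

$$|y(\cdot,t_0)|\le e^{-\lambda/50}\quad\text{on }B.$$

*Proof.-* Take $R=1$ and $x_0=0$. The function $F$ of Lemma 2.1 is entire on $\mathbb C^n$, and the formula for $E$ gives $|F(z)|\le\exp(\lambda|\mathrm{Im}\,z|^2/4)$.

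For $x\in B$, the function $\zeta\mapsto F(\zeta x)$ is thus bounded by $e^{\lambda/4}$ on the disc $|\zeta|\le1/\theta$. By the Cauchy estimates, the homogeneous part of degree $j$ of $F$ is bounded by $e^{\lambda/4}\theta^j$ on $B$.

Let $k$ be the integer part of $\lambda/\log(1/\theta)$, so that

$$\theta^{k+1}\le e^{-\lambda},\qquad(4n/\delta)^k\le e^{\lambda/40}.$$

The Taylor polynomial $\pi$ of $F$ of degree $k$ satisfies $|F-\pi|\le2e^{-3\lambda/4}$ on $B$. Consequently

$$|y(\cdot,t_0)-\pi|\le(C_0+2)e^{-\lambda/20}\ \text{ on }B,\qquad|\pi|\le(C_0+3)e^{-\lambda/20}\ \text{ on }A.$$

By (2.2), $|y(\cdot,t_0)|\le(2C_0+5)e^{-\lambda/40}$ on $B$. This is at most $e^{-\lambda/50}$ for large $\lambda$. $\square$

**Theorem 2.1** *Let the weight $w$ satisfy $(\mathcal D)$, let $O\subset Q$ be open and let $K\subset O$ be compact. There is a constant $C$ such that*

$$\sup_K|h|\le C\int_Ow|h| \tag{2.3}$$

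*for every solution $h$ in $O$ of the heat equation, or of the backward heat equation.*

*Proof.-* Time reversal preserves $(\mathcal D)$, so we assume $\mathcal Lh=0$. By homogeneity it suffices to bound $h$ on $K$ when $\int_Ow|h|\le1$. Where $|h|>e^\lambda$, either $w<e^{-\lambda/2}$ or $w|h|>e^{\lambda/2}$. Therefore

$$|\{|h|>e^\lambda\}|\le\mu(\lambda):=m_w(\lambda/2)+e^{-\lambda/2}. \tag{2.4}$$

Take the constant $\theta$ corresponding to $\delta=1/2$, put $q=1+1/200$, and define $\rho(\lambda)>0$ by

$$\omega_n\big(\theta\rho(\lambda)\big)^{n+2}=4\lambda\mu(\lambda). \tag{2.5}$$

Since $\mu$ is nonincreasing, $(\mathcal D)$ gives

$$\sum_{j\ge0}\rho(q^j\lambda)\le C\int_{\lambda/q}^\infty\big(s\mu(s)\big)^{\frac1{n+2}}\frac{ds}s\longrightarrow0\qquad(\lambda\to\infty). \tag{2.6}$$

Let $\lambda$ be large, independently of $h$, and write $\rho=\rho(\lambda)\le1$. Suppose that the cylinder $\Gamma=\bar B(x_0,\rho)\times[t_0-\rho^2,t_0]$ lies in $O$. We claim that

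$$|h(x_0,t_0)|\ge e^{2\lambda}\quad\Longrightarrow\quad\max_\Gamma|h|>e^{2q\lambda}. \tag{2.7}$$

Otherwise $y=e^{-2q\lambda}h$ satisfies $|y|\le1$ on $\Gamma$ and $|y(x_0,t_0)|\ge e^{-\lambda/100}$. By (2.4) and (2.5), the set $\{|h|>e^\lambda\}$ occupies at most a quarter of $Z(x_0,t_0;\theta\rho,\lambda)$. Hence there is $t\in\,]t_0-\theta^2\rho^2/\lambda,t_0[$ such that $|y(\cdot,t)|\le e^{-\lambda}$ on at least half of $B(x_0,\theta\rho)$.

The box $Z(x_0,t;\rho,\lambda)$ is contained in $\Gamma$. Proposition 2.1 thus gives $|y(\cdot,t)|\le e^{-\lambda/50}$ on all of $B(x_0,\theta\rho)$. We now apply Lemma 2.1 in $Z(x_0,t_0;\theta\rho,\lambda')$, where $\lambda'=\theta^2\rho^2/(t_0-t)\ge\lambda$, and obtain

$$e^{-\lambda/100}\le|y(x_0,t_0)|\le e^{-\lambda/50}+C_0e^{-\lambda/20}.$$

This is false for large $\lambda$, so (2.7) holds.

Let $d=\operatorname{dist}(K,\partial O)$. Fix $\lambda$ so large that (2.7) holds from $\lambda$ on and the sum in (2.6) is less than $d/4$. Suppose $|h(P_0)|\ge e^{2\lambda}$ at some $P_0\in K$. Repeated use of (2.7) gives points $P_j$ with

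$$|h(P_j)|\ge e^{2q^j\lambda},\qquad|P_{j+1}-P_j|\le2\rho(q^j\lambda).$$

All the cylinders involved stay within distance $d/2$ of $K$, so the construction never stops. Then $h$ is unbounded on a compact subset of $O$, which is impossible. Hence $\sup_K|h|\le e^{2\lambda}$. $\square$

## 3 The Optimality System

In this section $(\mathcal H_w)$ is assumed. Taking $\xi=0$ shows that $(PP)$ is feasible. Recall from [11] that, for $1<s<\infty$, the solution of $\mathcal Ly=v$ with zero initial and boundary data satisfies $\|y\|_{W^{2,1}_s(Q)}\le C\|v\|_{L^s(Q)}$. This norm controls $y$ in $\mathcal C(\bar Q)$ if $s>(n+2)/2$, and $\nabla y$ in $\mathcal C(\bar Q)$ if $s>n+2$.

We penalize the residual in $L^{n+2}(Q)$, so that the states converge uniformly:

$$(P_\varepsilon)\qquad\text{Min}\ \Big\{J(y,u)+\frac12\int_Q(u-u^*)^2+\frac1{(n+2)\varepsilon}\int_Q|\xi|^{n+2}\Big\}$$

over all $u\in U_{ad}$ and $\xi\in L^{n+2}(Q)$ such that $y=Y(u+\xi)$ lies between $g_1$ and $g_2$. This strictly convex, coercive problem has a unique solution $[u_\varepsilon,\xi_\varepsilon]$, with state $y_\varepsilon$. We set $r_\varepsilon=\varepsilon^{-1}|\xi_\varepsilon|^n\xi_\varepsilon$.

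**Proposition 3.1** *As $\varepsilon\to0$, $u_\varepsilon\to u^*$ in $L^{n+2}(Q)$ and $y_\varepsilon-y^*\to0$ uniformly.*

*Proof.-* Comparison with $[u^*,0]$ gives

$$J(y_\varepsilon,u_\varepsilon)+\frac12\int_Q(u_\varepsilon-u^*)^2+\frac1{(n+2)\varepsilon}\int_Q|\xi_\varepsilon|^{n+2}\le J(y^*,u^*).$$

Thus $\xi_\varepsilon\to0$ in $L^{n+2}(Q)$, and every weak cluster point of $(u_\varepsilon)$ is feasible for $(PP)$. By lower semicontinuity, $\liminf J(y_\varepsilon,u_\varepsilon)\ge J(y^*,u^*)$. Hence $u_\varepsilon\to u^*$ in $L^2(Q)$, and also in $L^{n+2}(Q)$ since the controls are uniformly bounded. The estimate recalled above gives the convergence of the states. $\square$

**Proposition 3.2** *The family $(wr_\varepsilon)$ is bounded in $L^1(Q)$. At almost every point of $Q$,*

$$(Nu_\varepsilon+u_\varepsilon-u^*-r_\varepsilon)(v-u_\varepsilon)\ge0\qquad\forall v\in[a,b]. \tag{3.1}$$

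*For every open $O\Subset Q^\circ$ and all sufficiently small $\varepsilon$,*

$$\partial_tr_\varepsilon+\Delta r_\varepsilon=y_\varepsilon-z_d\quad\text{in }O,\text{ in the sense of distributions.} \tag{3.2}$$

*Proof.-* For every admissible $[u,\xi]$ with state $y$, the first order condition is

$$\int_Q(y_\varepsilon-z_d)(y-y_\varepsilon)+\int_Q(Nu_\varepsilon+u_\varepsilon-u^*)(u-u_\varepsilon)+\int_Qr_\varepsilon(\xi-\xi_\varepsilon)\ge0. \tag{3.3}$$

First take $\xi=-w\,\mathrm{sign}\,r_\varepsilon$, with the control provided by $(\mathcal H_w)$. The first two integrals are bounded independently of $\varepsilon$, and $r_\varepsilon\xi_\varepsilon\ge0$. This gives $\int_Qw|r_\varepsilon|\le C$.

Next take any $u\in U_{ad}$ and $\xi=\xi_\varepsilon+u_\varepsilon-u$, so that $y=y_\varepsilon$. We obtain the integrated form of (3.1). Choosing $u=a$ or $u=b$ on an arbitrary measurable set, and $u=u_\varepsilon$ elsewhere, gives the pointwise form.

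Finally, by Proposition 3.1, $y_\varepsilon$ stays at a positive distance from $g_1$ and $g_2$ on $O$ when $\varepsilon$ is small. For $\varphi\in\mathcal C_c^\infty(O)$ and small $s>0$, the pairs $[u_\varepsilon,\xi_\varepsilon\pm s\mathcal L\varphi]$ are then admissible, with states $y_\varepsilon\pm s\varphi$. Now (3.3) yields (3.2). $\square$

**Theorem 3.1** *Assume $(\mathcal H_w)$ for a weight satisfying $(\mathcal D)$. There is $r^*\in W^{2,1}_{2,loc}(Q^\circ)$, with $wr^*\in L^1(Q^\circ)$, such that a.e. in $Q^\circ$*

$$\partial_tr^*+\Delta r^*=y^*-z_d, \tag{3.4}$$

$$(Nu^*-r^*)(v-u^*)\ge0\qquad\forall v\in[a,b]. \tag{3.5}$$

*If $N=0$, the principle $(\mathcal B)$ holds.*

*Proof.-* As in [1], let $p_\varepsilon$ solve the simplified adjoint system

$$-\partial_tp_\varepsilon-\Delta p_\varepsilon=y_\varepsilon-z_d,\qquad p_\varepsilon|_\Sigma=0,\qquad p_\varepsilon(T)=0.$$

It converges in $W^{2,1}_2(Q)$ to the solution $p^*$ associated with $y^*$. Set $h_\varepsilon=r_\varepsilon+p_\varepsilon$. By Proposition 3.2, $(wh_\varepsilon)$ is bounded in $L^1(Q)$, and $h_\varepsilon$ solves the backward heat equation in any given $O\Subset Q^\circ$ for small $\varepsilon$.

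Theorem 2.1, interior estimates and a diagonal argument give a sequence $\varepsilon\to0$ along which $h_\varepsilon$ converges locally uniformly in $Q^\circ$ to a solution $h$ of the backward heat equation. Then $r^*=h-p^*$ satisfies (3.4). Along a further subsequence, $r_\varepsilon\to r^*$ and $u_\varepsilon\to u^*$ a.e. in $Q^\circ$. Fatou's lemma gives $wr^*\in L^1(Q^\circ)$, and (3.1) gives (3.5).

Let $N=0$. By (3.5), $u^*=b$ where $r^*>0$ and $u^*=a$ where $r^*<0$. A weak derivative vanishes a.e. on the zero set of the function. Applying this to $r^*$ and then to $\nabla r^*$, we find $\partial_tr^*=\Delta r^*=0$ a.e. on $\{r^*=0\}$. There (3.4) gives $y^*=z_d$. Outside $Q^\circ$, $y^*$ equals $g_1$ or $g_2$. $\square$

## 4 Some Counterexamples

Let $\eta:[1,\infty[\to]0,1]$ be nonincreasing and satisfy, for some constant $C_\eta$,

$$\eta(\lambda)\le C_\eta\,\eta(2\lambda)\quad(\lambda\ge1),\qquad\int_1^\infty\eta(\lambda)^{\frac1{n+2}}\frac{d\lambda}\lambda=\infty. \tag{4.1}$$

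### 4.1 A First Example: Empty Interior Constraints

Choose $c\in]0,1]$ with $\omega_nc^{n+2}\le1/2$, and put

$$\lambda_i=50^i,\qquad R_i=c\,\eta(\lambda_i)^{1/(n+2)}.$$

By (4.1), there is $\kappa\ge1$ such that

$$R_{i+1}\le R_i\le\kappa R_{i+1},\qquad\sum_iR_i=\infty. \tag{4.2}$$

A *box of index $i$* is a box $Z_i$ with parameters $R_i,\lambda_i$. It need not lie in $Q$. Its measure satisfies

$$|Z_i|\le\eta(\lambda_i)/(2\lambda_i). \tag{4.3}$$

For $P=(x,t)\in\mathbb R^{n+1}$ let $E_P(x',t')=E(x-x',t-t')$. For $v\in L^\infty(Q)$ set $Gv(P)=\int_QE_Pv$. The function $Gv$ is continuous and belongs to $W^{2,1}_{2,loc}(\mathbb R^{n+1})$. It satisfies $\mathcal LGv=v1_Q$ and $|Gv|\le T\|v\|_\infty$. We introduce the space

$$X=\{v\in L^\infty(Q)\mid Gv=0\ \text{ on }(\mathbb R^n\setminus\Omega)\times]0,T[\,\}.$$

The divergence in (4.2) allows us to join any point of $Q$ to the exterior by boxes of arbitrarily high index. Smallness then propagates inwards along this chain.

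**Proposition 4.1** *Let $P\in Q$ and $\varepsilon>0$. For every sufficiently large $k$ there are $l>k$, boxes $Z_k,\dots,Z_l$ of indices $k,\dots,l$, and $h\in L^1(Q)$ such that*

$$\int_Q\hat w|h|\le\varepsilon,\qquad Gv(P)=\int_Qhv\quad\forall v\in X.$$

*Here $\hat w=1$ outside the boxes. At a point of their union, $\hat w=e^{-\lambda_i}$, where $i$ is the largest index of a box containing that point.*

*Proof.-* Take the constants of Proposition 2.1 for $\delta=(2\kappa)^{-n}$. Let $k\ge1$ satisfy $\lambda_k\ge\lambda_*$ and $(1+T)e^{-\lambda_{k-1}}<\varepsilon$. Write $P=(x_k,t_0)$, fix a unit vector $\nu$, and define for $i\ge k$

$$x_{i+1}=x_i+\tfrac12\theta R_i\nu,\qquad B_i=B(x_i,\theta R_i),\qquad Z_i=Z(x_i,t_0;R_i,\lambda_i).$$

By (4.2), there is $l>k$ with $B_l\cap\Omega=\emptyset$. Moreover $B_i\cap B_{i+1}$ contains $B(x_{i+1},\theta R_{i+1}/2)$, so that $|B_i\cap B_{i+1}|\ge\delta|B_i|$.

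Let $v\in X$ with $|v|\le\hat w$. Then $y=Gv/(1+T)$ satisfies (2.1) in each of $Z_k,\dots,Z_l$. We prove by descending induction that

$$|y(\cdot,t_0)|\le e^{-\lambda_{i-1}}\quad\text{on }B_i,\qquad k\le i\le l.$$

For $i=l$ the left side is zero. If the bound holds for $i+1$, then $|y(\cdot,t_0)|\le e^{-\lambda_i}$ on $B_i\cap B_{i+1}$. Proposition 2.1 gives the bound for $i$, since $\lambda_i/50=\lambda_{i-1}$. In particular,

$$\sup\{|Gv(P)|\mid v\in X,\ |v|\le\hat w\}\le(1+T)e^{-\lambda_{k-1}}<\varepsilon. \tag{4.4}$$

Equip $L^1(Q)$ with the equivalent norm $\int_Q\hat w|h|$, whose dual unit ball is $\{|v|\le\hat w\}$. Let $\mathcal N$ be the linear span of the functions $E_{P'}$ with $P'\in(\mathbb R^n\setminus\Omega)\times]0,T[$. Its annihilator is $X$. By the Hahn–Banach theorem [5], the supremum in (4.4) is the distance from $E_P$ to $\mathcal N$. We may therefore take $h=E_P-\psi$ for a suitable $\psi\in\mathcal N$. $\square$

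**Proposition 4.2** *There are a weight $w$, with $\lambda m_w(\lambda)\le\eta(\lambda)$ for all $\lambda\ge1$, and a measurable function $\tilde u$ with $|\tilde u|=1-w$, such that*

$$v\in X\ \text{ and }\ |\tilde u+v|\le1\ \text{ a.e.}\quad\Longrightarrow\quad v=0. \tag{4.5}$$

*Proof.-* Choose points $P_j\in Q$, $j\ge1$, such that $(P_{2j})$ and $(P_{2j+1})$ are both dense in $Q$. Apply Proposition 4.1 successively to $P_j$, with $\varepsilon=1/j$. Denote the indices by $k_j,\dots,l_j$, the weight by $w_j$, and the part of $Q$ covered by the boxes by $S_j$. After multiplication by $(-1)^j$, we have functions $h_j\in L^1(Q)$ with

$$\int_Qw_j|h_j|\le\frac1j,\qquad(-1)^jGv(P_j)=\int_Qh_jv\quad\forall v\in X. \tag{4.6}$$

Once $h_j$ is known, we take $k_{j+1}>l_j$ so large that $\int_A|h_j|\le1/j$ whenever $|A|\le1/\lambda_{k_{j+1}}$.

Each index is used at most once. By (4.3), the set $S_j'=\bigcup_{i>j}S_i$ has measure at most $1/\lambda_{k_{j+1}}$. Hence

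$$\int_{S'_j}|h_j|\le1/j. \tag{4.7}$$

Let $\sigma_j=1$ where $h_j\ge0$ and $\sigma_j=-1$ elsewhere. The sets $S_j\setminus S_j'$ are disjoint, and we define

$$w=w_j,\qquad\tilde u=\sigma_j(1-w_j)\qquad\text{on }S_j\setminus S_j'.$$

At all other points we put $w=1$ and $\tilde u=0$. The set $\{w<e^{-\lambda}\}$ is covered by the boxes with $\lambda_i>\lambda$. Thus, for $\lambda\ge1$,

$$m_w(\lambda)\le\sum_{\lambda_i>\lambda}\frac{\eta(\lambda_i)}{2\lambda_i}\le\frac{\eta(\lambda)}\lambda .$$

Let $v\in X$ with $|\tilde u+v|\le1$, so that $|v|\le2$. On $S_j\setminus S_j'$ we have $\sigma_jv\le w_j$, hence $h_jv\le w_j|h_j|$. Outside $S_j$ we have $w_j=1$, hence $h_jv\le2w_j|h_j|$. By (4.6) and (4.7),

$$(-1)^jGv(P_j)\le2\int_Qw_j|h_j|+2\int_{S_j'}|h_j|\le\frac4j .$$

Since $Gv$ is continuous, the even indices give $Gv\le0$ in $Q$ and the odd indices give $Gv\ge0$. Therefore $v=\mathcal LGv=0$. $\square$

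**Theorem 4.1** *Let $\eta:[1,\infty[\to]0,1]$ be nonincreasing and satisfy (4.1). With $w$ and $\tilde u$ from Proposition 4.2, consider $(PP)$ for the data*

$$b=-a=1,\quad g_2=-g_1=\operatorname{dist}(x,\partial\Omega)^2,\quad y_0=0,\quad f=-\tilde u,\quad z_d=1,\quad N=0.$$

*Assumption (ii) of Proposition 1.1 holds, hence so does $(\mathcal H_w)$, and $\lambda m_w(\lambda)\le\eta(\lambda)$ for $\lambda\ge1$. However, $[0,\tilde u]$ is the only feasible pair, and*

$$g_1<y^*<g_2,\qquad a<u^*<b,\qquad y^*\ne z_d\qquad\text{a.e. in }Q.$$

*Thus $(\mathcal B)$ fails almost everywhere, and (3.4)–(3.5) has no solution.*

*Proof.-* The pair $[0,\tilde u]$ is feasible. The identity $|\tilde u|=1-w$ gives (ii), and this pair satisfies the displayed inequalities.

Let $[y,u]$ be any feasible pair and put $v=u-\tilde u$. Then $\mathcal Ly=v\in L^\infty(Q)$ with zero data, so $y$ and $\nabla y$ are continuous on $\bar Q$. The state constraint forces $\nabla y=0$ on $\Sigma$. The extension of $y$ by zero is therefore a bounded solution of $\mathcal Ly=v1_Q$ in $\mathbb R^n\times]0,T[$ with zero initial value. It coincides with $Gv$, so $v\in X$, and (4.5) gives $v=0$.

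Finally, (3.5) would force $r^*=0$ a.e. in $Q^\circ=Q$, which contradicts (3.4). $\square$

**Corollary 4.1** *Let $N=0$ and $\beta\ge0$. Consider the assumption that some feasible control satisfies $a+w\le\tilde u\le b-w$, for a weight with*

$$\int_Q|\log w|\,\log^\beta\big(2+|\log w|\big)<\infty. \tag{4.8}$$

*It implies $(\mathcal B)$ for all data of $(PP)$ if and only if $\beta>n+1$.*

*Proof.-* Put $s_k=2^km_w(2^k)$ for $k\ge1$. As $m_w$ is monotone, (4.8) is equivalent to $\sum k^\beta s_k<\infty$, and $(\mathcal D)$ is equivalent to $\sum s_k^{1/(n+2)}<\infty$. Hölder's inequality gives

$$\sum s_k^{\frac1{n+2}}\le\Big(\sum k^\beta s_k\Big)^{\frac1{n+2}}\Big(\sum k^{-\frac\beta{n+1}}\Big)^{\frac{n+1}{n+2}}.$$

So Theorem 3.1 applies when $\beta>n+1$.

For $\beta\le n+1$, apply Theorem 4.1 with

$$\eta(\lambda)=\big[\log(\lambda+20)\,\log\log(\lambda+20)\big]^{-(n+2)},$$

which satisfies (4.1). Then $k^\beta s_k\le C/(k\log^{n+2}k)$ for $k\ge2$, so (4.8) holds while $(\mathcal B)$ fails. $\square$

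**Remark 4.1** *Theorem 2.1 is sharp in the same sense. For the weight of Proposition 4.2, no nonzero $v\in X$ satisfies $|v|\le w$. Hence $\mathcal N$, which consists of solutions of the backward heat equation in $Q$, is dense in $L^1(Q,w\,dx\,dt)$. If (2.3) held with $O=Q$ and a closed ball $K\subset Q$, every element of this space would be continuous on $K$, which is absurd.*

### 4.2 A Second Example: Constant Bounds

In Theorem 4.1 the state bounds meet on $\Sigma$, a situation expressly allowed in [1]. If no qualification is imposed, the same construction shows that $(\mathcal B)$ can fail even when all four bounds are constant.

**Corollary 4.2** *Let $\Omega'\Subset\Omega$ be a smooth domain, and take $b=g_2=1$, $a=g_1=-1$, $z_d=2$, $N=0$. There are $y_0\in\mathcal C_c^\infty(\Omega)$ and $f\in L^\infty(Q)$ such that $(PP)$ has exactly one feasible pair, and $|y^*|<1$, $|u^*|<1$ a.e. in $\Omega'\times]0,T[$. In particular $(\mathcal B)$ fails.*

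*Proof.-* Take $\tilde u$ from Proposition 4.2 applied to $\Omega'$, and extend it to $Q$ by $-1$. Choose $y_0\in\mathcal C_c^\infty(\Omega)$ with $|y_0|\le1$ such that

- $y_0=-1$ on $\partial\Omega'$ and $|y_0|<1$ in $\Omega'$;
- $y_0=1$ at some point $x_D$ of each of the finitely many components $D$ of $\Omega\setminus\overline{\Omega'}$.

With $f=-\Delta y_0-\tilde u$, the control $\tilde u$ is feasible and its state is the stationary function $y_0$.

Let $[y,u]$ be feasible and put $\zeta=y-y_0$, $v=u-\tilde u$. In $D\times]0,T[$ we have $\mathcal L\zeta=u+1\ge0$. The function $\zeta$ is continuous, vanishes on $\Sigma$ and at $t=0$, and is nonnegative on $\partial\Omega'$. Hence $\zeta\ge0$ in $D\times]0,T[$.

The upper state bound gives $\zeta(x_D,t)\le0$ for all $t$. By the strong maximum principle, $\zeta=0$ in $D\times]0,T[$. Thus $\zeta$ and $v$ vanish outside $\Omega'$, and $v$ belongs to the space $X$ associated with $\Omega'$. By (4.5), $v=0$. $\square$

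**Remark 4.2** *The sharpness of $(\mathcal D)$ concerns classes of weights defined by a majorant $\eta$; an individual problem may satisfy $(\mathcal B)$ without it. Both examples use a source term that is only bounded and measurable, as permitted in [1]. We do not claim counterexamples with smooth data, or under assumption (iii) of Proposition 1.1.*
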